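# Sharp Constants for Exact Ranking under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Liu and Shroff showed that their lower bound for exact ranking from noisy comparisons survives, up to unspecified constants, when the learner knows that the multinomial logit (MNL) model holds and when it may ask for the winner of a list. This paper finds the best constants.

On every MNL instance, as the error probability $\delta$ tends to zero, knowing the model reduces the expected number of pairwise comparisons by a factor of at most $\pi^2/8$. This constant is best possible. With lists, the corresponding factor is $2$ in the limit of small gaps.

We also determine the minimax sample complexity for $n$ items whose log-scores are nearly evenly spaced at distance $g$, as $n\to\infty$ and $g\to0$. For every $\delta<1/2$ it is $(1-\delta+o(1))\,c\,ng^{-2}\log(n/\delta)$, with $c=64/\pi^2$ for pairs and $c=4$ for lists. The pairwise lower bound uses the discrete Hilbert transform. The matching algorithm compares items $k$ places apart with frequency proportional to $1/(4k^2-1)$.

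## 1 Introduction

### 1.1 Background and motivation

A learner that ranks items from noisy comparisons has two natural ways to save samples. It can assume a parametric model, so that a comparison of one pair says something about other pairs. It can also present more than two items at a time.

Ren, Liu and Shroff [1] examined both options for the MNL model. They proved three lower bounds of the same form: for pairwise algorithms with no model, for pairwise algorithms that know the model, and for listwise algorithms that know the model. Under mild conditions, their model-free algorithm matches all three in order.

Any benefit of the model, or of lists, is then contained in the hidden constants. Those results do not say whether it is one percent or a factor of a hundred. They also do not say whether it ever pays to compare items already known to be non-adjacent. This paper answers both questions.

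### 1.2 Models and problem statement

There are $n$ items. An algorithm adaptively chooses sets of items and observes a random winner of each. Comparisons are independent, and $N$ denotes their number. Logarithms are natural.

A *generic instance* has an unknown ranking $\succ$ and pairwise winning probabilities with $p_{x,y}>1/2$ if and only if $x\succ y$. An *MNL instance* has distinct log-scores $\gamma_1,\dots,\gamma_n$. It ranks the items by score, and $x$ wins a comparison of $S$ with probability $p_{x,S}=e^{\gamma_x}/\sum_{y\in S}e^{\gamma_y}$.

**Definition 1 (Three kinds of algorithms).** Let $\delta\in(0,1/2)$. An algorithm is $\delta$-correct on a class if, on each instance of the class, it stops with the true ranking with probability at least $1-\delta$.

- A *generic* algorithm compares pairs and is $\delta$-correct on all generic instances.
- An *MNL pairwise* algorithm compares pairs and is $\delta$-correct on all MNL instances.
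- An *MNL listwise* algorithm compares sets of any size and is $\delta$-correct on all MNL instances.

Let $\sigma(z)=1/(1+e^{-z})$, and let $d(p,q)$ be the Kullback–Leibler (KL) divergence between Bernoulli laws. Put $\beta(\delta)=d(1-\delta,\delta)$, so that $\beta(\delta)\sim\log(1/\delta)$ as $\delta\to0$. For an MNL instance, let $g_i>0$ be the difference between the $i$-th and $(i+1)$-st largest log-scores. Define

$$d_i=d(\sigma(g_i),1/2),\qquad \Lambda=\sum_{i=1}^{n-1}\frac1{d_i},\qquad H=\sum_{i=1}^{n-1}\frac1{g_i^2}.$$

The quantity $\Lambda$ has the same order as the sum $\sum_i\Delta_i^{-2}$ of [1], where $\Delta_i=\min_{j\ne i}|p_{i,j}-1/2|$. Appendix A.1 shows that

$$8H\le\Lambda\le 8H+2(n-1).\tag{1}$$

**Definition 2 (Nearly even instances).** The class $\mathcal E(n,g,\rho)$ consists of the MNL instances, with any ranking, in which every $g_i$ is at least $\rho g$ and all but at most $\rho^3n$ of the $g_i$ lie in $[(1-\rho)g,(1+\rho)g]$.

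Statements about this class refer to any sequence of parameters satisfying

$$n\to\infty,\qquad g\to0,\qquad \frac1{\log\log n}\le\rho\to0,\qquad \delta\in(0,1/2).\tag{R}$$

In particular, their error terms are uniform in $\delta$.

### 1.3 Main results

First, on every MNL instance and for every $\delta<1/2$, an MNL pairwise algorithm needs $\frac8{\pi^2}\Lambda\beta(\delta)$ comparisons in expectation (Theorem 3). A generic algorithm achieves $(1+o(1))\Lambda\beta(\delta)$ as $\delta\to0$. In this limit, the model is therefore worth a factor of at most $\pi^2/8\approx1.234$.

Second, an MNL listwise algorithm needs $4H\beta(\delta)\ge(\Lambda/2-n)\beta(\delta)$ comparisons in expectation (Theorem 4).

Third, neither $8/\pi^2$ nor $4$ can be increased. On nearly even instances under (R), we prove matching upper and lower bounds that include the $\log n$ term (Theorems 5 and 10, Corollary 11). On this class, lists save a factor of $16/\pi^2+o(1)$ over the best use of pairs. The algorithms receive $g$ and $\rho$ as hints, and they remain $\delta$-correct on all MNL instances when the hints are wrong.

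## 2 Related works

The closest work is [1], whose MNL lower bounds we sharpen. Heckel et al. [2] showed that parametric assumptions give at most logarithmic savings in active ranking by Borda scores, under regularity conditions. Saha and Gopalan [3] obtained order-optimal bounds for approximate ranking from lists under the MNL model. These works do not identify leading constants.

Leading constants are known when all pairs have the same error probability, the model of Feige et al. [4]. Gu and Xu [5] found the constant for sorting in that model. There a comparison of non-adjacent items cannot distinguish a ranking from an adjacent transposition of it, so the effect studied here is absent.

For a fixed instance and $\delta\to0$, the theory of Chernoff [6] and of Garivier and Kaufmann [7] expresses optimal sample complexities as max–min programs. Goldberger and Rudi [8] recently obtained asymptotically exact optimality for top-$k$ identification from pairwise comparisons. Our question is how much the optimum can change between models, over all $n$ and all score vectors. Our minimax result also covers fixed $\delta$.

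Several tools are borrowed. The kernel in Theorem 3 is that of the Riesz–Titchmarsh discrete Hilbert transform [9]. The weights $1/(4k^2-1)$ are, up to scale, the known kernel of the square root of the discrete Laplacian. Rough sorting with random pivots appears in [5, 10]. The certificate is a likelihood-ratio test of the kind used in [11], and the repair scan follows Cook and Kim [12].

## 3 Lower bound analysis

Write $N_S$ for the number of comparisons of the set $S$. Write $D_S(\gamma,\lambda)$ for the KL divergence from the law of its winner under instance $\gamma$ to that under instance $\lambda$. We use the following standard inequality.

**Lemma 1 (Change of measure [13, Lemma 1]).** For any algorithm and ranking, let $E$ be the event that the algorithm stops and returns that ranking. Then
$$\sum_S\mathbb E_\gamma[N_S]\,D_S(\gamma,\lambda)\ge d(\mathbb P_\gamma(E),\mathbb P_\lambda(E)).$$

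Full proofs of all remaining statements are in Appendix A.

### 3.1 The generic benchmark

The first statement is routine. It fixes the cost against which savings are measured.

**Proposition 2.** Every generic algorithm has $\mathbb E N\ge\Lambda\beta(\delta)$ on every MNL instance. One generic algorithm, with no knowledge of the instance, has $\mathbb EN\le(\Lambda+o(1))\log(1/\delta)$ as $\delta\to0$ on each fixed MNL instance.

### 3.2 Model-specific lower bound

**Theorem 3 (Pairwise lower bound).** For every $\delta\in(0,1/2)$, every MNL pairwise algorithm and every MNL instance,
$$\mathbb EN\ge\frac{8}{\pi^2}\,\Lambda\,\beta(\delta).$$

**Remark.** The gaps may be large, small or arbitrarily unequal. The bound need not be attained on a given instance. For $n=2$, for example, the model saves nothing.

*Proof sketch.* For each adjacent pair we construct a score vector in which that pair is tied, so that no comparison is informative about too many of these alternatives. For small gaps, we move each score in inverse proportion to its distance in rank from the pair. These perturbations are orthogonal, and every comparison receives total weight at most $\pi^2/8$. For general gaps, we mix them with a rigid shift of the higher-ranked items. See Appendix A.3.

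### 3.3 Listwise ranking

**Theorem 4 (Listwise lower bound).** For every $\delta\in(0,1/2)$, every MNL listwise algorithm and every MNL instance,
$$\mathbb EN\ge4H\beta(\delta).$$

*Proof sketch.* Each alternative moves only two adjacent items. Its divergence is charged to the wins of those items, and each win is charged at most twice. See Appendix A.4.

### 3.4 All confidence levels

Put $c_{\rm pair}=64/\pi^2$ and $c_{\rm list}=4$. Below, $c$ denotes the constant for the permitted type of comparison.

**Theorem 5 (Lower bound with the $\log n$ term).** Under (R), every algorithm that is $\delta$-correct on $\mathcal E(n,g,\rho)$ satisfies, on some instance of that class,
$$\mathbb EN\ge(1-\delta-o(1))\,c\,ng^{-2}\log(n/\delta).$$

*Proof sketch.* We plant about $n/\log n$ slightly reversed pairs in an evenly spaced instance, using truncated versions of the perturbations above. The planted pairs must share the error probability $\delta$. See Appendix A.5.

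## 4 Algorithms and the upper bound

The algorithm finds a nearly correct order, certifies most of its consecutive pairs, and repairs the rest. Only certification contributes to the leading term. Put

$$\ell=\log n,\qquad L=\log(2n/\delta),\qquad \Delta_0=\sigma(\rho g)-\tfrac12,\qquad \delta_0=\frac{\delta}{2n^2}.$$

### 4.1 Comparison designs

A *design* is a finite collection of finite subsets of $\mathbb Z$, called shapes, with positive weights summing to at most one. A translate $S$ of a shape inherits its weight $w_S$. Given a window $W=\{1-R,\dots,R\}$, define

$$Q(u)=\frac12\sum_{S\subseteq W}w_S\operatorname{Var}_S(u),\qquad q=\min\{Q(u):u\in\mathbb R^W,\ u_0-u_1=1\}.$$

The sum is over translates, and $\operatorname{Var}_S(u)$ is the variance of $u_x$ for $x$ uniform in $S$. We use two designs.

- The *inverse-square design* has shapes $\{0,k\}$ with weights $w_k=2/(4k^2-1)$, for $1\le k<2R$. Note that $\sum_{k\ge1}w_k=1$.
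- The *interval design* has the single shape $\{1,\dots,m\}$, with weight one and $R=m-1$.

In both cases $Q$ vanishes only on constant vectors.

**Lemma 6 (Quality of the designs).** The inverse-square design has $\lim_{R\to\infty}q\ge\pi^2/64$. The interval design has $q\ge(m-1)/(4m)$.

### 4.2 Subroutines

**Subroutine 1: Safe-Comparison$(x,y)$ (SC).** For $j=1,2,\dots$:

1. Compare $x$ and $y$ afresh $\lceil4^j\Delta_0^{-2}\log(2^j/\delta_0)\rceil$ times.
2. If the winning frequency differs from $1/2$ by at least $2^{-j}\Delta_0$, return the majority winner.

**Lemma 7 (Performance of SC).** On every MNL instance, SC stops almost surely and errs with probability at most $\delta_0$. On $\mathcal E(n,g,\rho)$ under (R), its expected cost is $O(\rho^{-2}g^{-2}L)$.

The next subroutine uses Attempting-Insertion (ATI) from [1]. Given an item, a list $P$ and parameters $\eta,\alpha$, ATI always stops within $O(\eta^{-2}\log(|P|/\alpha))$ comparisons. Suppose $P$ is sorted and the item's winning probability against each member of $P$ differs from $1/2$ by at least $\eta$. Then ATI finds the item's position with probability at least $1-\alpha$.

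**Subroutine 2: Rough-Ranking (RR).**

1. Make each item a pivot independently with probability $\ell^{-4}$. Merge-sort the pivots using SC.
2. Assign each other item to one of the buckets delimited by the pivots, using ATI with $\eta=\sigma(\ell\rho g)-1/2$ and $\alpha=1/n$. Choose any bucket if ATI is unsure.
3. Merge-sort each bucket of size at most $\ell^6$, deciding each comparison by a majority of $\lceil8\Delta_0^{-2}\log\ell\rceil$ samples. Order larger buckets arbitrarily.
4. Return the resulting order of pivots and buckets.

The *defect* of an order is the least number of items whose deletion leaves it correctly sorted.

**Lemma 8 (Performance of RR).** On $\mathcal E(n,g,\rho)$ under (R), RR has expected cost $o(ng^{-2}L)$, and its output has expected defect $O(n\ell^{-3})$.

**Subroutine 3: Certify$(a_1,\dots,a_n)$.** Its parameters are one of the two designs and a constant $\varepsilon>0$.

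1. Put $M=(1+\varepsilon)L/(qg^2)$. For every translate $S\subseteq[n]$, compare $\{a_x:x\in S\}$ exactly $\lceil w_SM\rceil$ times.
2. For $R\le i\le n-R$, let $\mathcal L_i(\lambda)$ be the MNL log-likelihood of these comparisons with $S\subseteq i+W$, when $a_{i+x}$ has log-score $\lambda_x$.
3. Put $\lambda^*_x=-gx$. Certify $(a_i,a_{i+1})$ if
$$\mathcal L_i(\lambda^*)-\sup_{\lambda:\lambda_0\le\lambda_1}\mathcal L_i(\lambda)\ge L.$$

Each test is a convex program in a fixed number of variables.

**Lemma 9 (Performance of Certify).** On every MNL instance, the probability of certifying any wrongly ordered pair is at most $\delta/2$. On $\mathcal E(n,g,\rho)$ under (R), an input of defect $b$ leaves $O(b+\rho^3n+n/L)$ consecutive pairs uncertified in expectation. The implied constant depends only on the design and $\varepsilon$.

### 4.3 The ranking algorithm

**Algorithm 4: Certify-and-Repair Ranking (CRR).**

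1. Run RR to obtain $a_1,\dots,a_n$, and run Certify on this order.
2. Scan the order with a stack. If the stack is empty, push the current item. Otherwise decide whether the top item is preferred to the current item: answer yes if they form a certified pair, and use SC if they do not. On yes, push the current item. On no, pop the top item and set both aside.
3. Insert the set-aside items into the stack's order by binary search with SC. Return the result.

**Theorem 10 (Performance of CRR).** For $n\ge4$, CRR is $\delta$-correct on all MNL instances. For a fixed design and $\varepsilon$, under (R) and uniformly on $\mathcal E(n,g,\rho)$,
$$\mathbb EN\le\Big(\frac{1+\varepsilon}{q}+o(1)\Big)ng^{-2}\log(n/\delta).$$

For an MNL instance $\gamma$, let $T_{\rm gen}$, $T_{\rm pair}$ and $T_{\rm list}$ be the infima of $\mathbb E_\gamma N$ over the three kinds of algorithms in Definition 1.

**Corollary 11 (Sharp constants).**

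(a) Under (R), the minimax expected sample complexity on $\mathcal E(n,g,\rho)$ is $(1-\delta+o(1))\,c\,ng^{-2}\log(n/\delta)$. This holds whether correctness is required on that class or on all MNL instances.

(b) The constants in Theorems 3 and 4 cannot be increased.

(c) With the supremum taken over MNL instances of all sizes,
$$\sup_\gamma\ \limsup_{\delta\to0}\frac{T_{\rm gen}}{T_{\rm pair}}=\frac{\pi^2}8.$$
Moreover, $\limsup_{\delta\to0}T_{\rm gen}/T_{\rm list}\le2+\frac12\max_ig_i^2$. This limit superior tends to $2$ on evenly spaced instances as $n\to\infty$ and $g\to0$.

## 5 Conclusion

The MNL lower bounds of [1] have explicit optimal constants in their confidence term. On nearly even instances, the same constants govern the $\log n$ term. In terms of the typical adjacent probability gap $\Delta\sim g/4$, the cost on these instances for $\delta=o(1)$ is asymptotically $\frac4{\pi^2}n\Delta^{-2}\log(n/\delta)$ with pairs and $\frac14n\Delta^{-2}\log(n/\delta)$ with lists.

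Three questions are not settled here. We do not determine the constant for a fixed list size $m\ge3$; it lies between $4$ and $\min\{64/\pi^2,4m/(m-1)\}$. We do not know whether the term $\frac12\max_i g_i^2$ in Corollary 11(c) can be removed. Finally, we do not sharpen the iterated-logarithm term of [1], which is the price of not knowing the scale of the gaps.

## Appendix A: Proofs

In the lower bounds we may assume $\mathbb EN<\infty$. In A.1–A.4 the items are labelled so that $\gamma_1>\dots>\gamma_n$.

### A.1 Preliminaries and proof of (1)

A vector $\lambda$ with $\lambda_i=\lambda_{i+1}$ is a limit of MNL instances that rank $i+1$ above $i$. For an algorithm that is $\delta$-correct on all MNL instances, Lemma 1 and continuity therefore give

$$\sum_S\mathbb E_\gamma[N_S]D_S(\gamma,\lambda)\ge\beta(\delta).\tag{2}$$

Let $s(z)=\operatorname{sech}^2(z/2)\le1$. This function decreases on $[0,\infty)$. Since $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$,

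$$s(a+b)\le s(a)s(b)\qquad(a,b\ge0).\tag{3}$$

The function $\psi(z)=\log(1+e^z)$ has $\psi''=s/4$. Suppose a pair has score difference $G$ under $\gamma$ and $G+h$ under $\lambda$. By Taylor's formula, its divergence is

$$\psi(G+h)-\psi(G)-h\psi'(G)=\frac{h^2}4\int_0^1(1-t)s(G+th)\,dt\le\frac{h^2}8.\tag{4}$$

Taking $G=g_i$ and $h=-g_i$ gives

$$d_i=\frac{g_i^2}4\int_0^1(1-t)s\big(g_i(1-t)\big)\,dt,\qquad \frac{s(g_i)g_i^2}8\le d_i\le\frac{g_i^2}8.\tag{5}$$

This proves the left side of (1).

For the right side, put $z=g_i/2$, so that $d_i=\int_0^zy\operatorname{sech}^2y\,dy$. If $z\le2$, the inequality $\cosh y\le1+y^2$ on $[0,2]$ gives $d_i\ge z^2/(2+2z^2)$. If $z\ge2$, then $d_i\ge2\tanh2-\log\cosh2>1/2$. In both cases $1/d_i\le8/g_i^2+2$. ∎

We also need a bound for lists. Put $\phi(t)=e^t-1-t$. For any vector $h$, the inequality $\log z\le z-1$ gives

$$D_S(\gamma,\gamma+h)=\log\sum_{x\in S}p_{x,S}e^{h_x}-\sum_{x\in S}p_{x,S}h_x\le\sum_{x\in S}p_{x,S}\phi(h_x).\tag{6}$$

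### A.2 Proof of Proposition 2

Changing only $p_{i,i+1}$ to a value below $1/2$ gives a generic instance with a different ranking. Letting that value tend to $1/2$ in Lemma 1 yields $\mathbb E[N_{\{i,i+1\}}]d_i\ge\beta(\delta)$. Dividing by $d_i$ and summing proves the lower bound.

For the upper bound, test a pair at level $\alpha$ as follows. Sample until the empirical frequency $\hat p_t$ satisfies $t\,d(\hat p_t,1/2)\ge\log(2t^2/\alpha)$, and return the majority winner. By Chernoff's bound, the error probability is at most $\sum_t\alpha/(2t^2)\le\alpha$.

Fix the winning probability $p\ne1/2$ and $\varepsilon>0$. For small $\alpha$ and $t\ge(1+\varepsilon)\log(1/\alpha)/d(p,1/2)$, failure to stop forces $|\hat p_t-p|$ to exceed a positive constant. These events have summable probabilities. The expected cost is thus at most $(1+o(1))\log(1/\alpha)/d(p,1/2)$ as $\alpha\to0$.

In round $j=1,2,\dots$, the algorithm samples every pair $j\lceil\sqrt{\log(1/\delta)}\rceil$ times and orders the items by the number of majorities won. It tests all consecutive pairs afresh at level $\delta2^{-j}$, and returns the order if all tests agree with it.

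A wrong order has a wrong consecutive pair, so the total error probability is at most $\delta$. The success probability of round $j$ tends to one with $j$, so the algorithm stops almost surely.

On a fixed instance, as $\delta\to0$, each round finds and accepts the true order with probability $1-o(1)$, uniformly in $j$. Round $j$ has expected cost $O(j\log(1/\delta))$ whatever order it tests. Up to $o(\log(1/\delta))$, the expected total is therefore the cost of testing the true order once, which is at most $(\Lambda+o(1))\log(1/\delta)$. ∎

### A.3 Proof of Theorem 3

**Step 1: the kernel.** For $x\in\mathbb Z$, let $v(x)=1/(2-4x)$. Then $\sum_xv(x)^2=\pi^2/16$. For an integer $k\ne0$,

$$\sum_xv(x)v(x+k)=\frac1{16k}\sum_x\Big(\frac1{x-1/2}-\frac1{x+k-1/2}\Big)=0.$$

Hence, for all integers $x\ne y$,

$$\sum_{i\in\mathbb Z}\big(v(x-i)-v(y-i)\big)^2=\frac{\pi^2}8.\tag{7}$$

On $x\le0$ the kernel is positive and increasing, with $v(0)=1/2$. On $x\ge1$ it is negative and increasing, with $v(1)=-1/2$.

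**Step 2: the alternatives.** Put $s_i=s(g_i)$. For $1\le i<n$, define

$$\lambda^i_x=\gamma_x-g_i\big[s_i\,v(x-i)+(1-s_i)\mathbf 1\{x\le i\}\big].$$

Then $\lambda^i_i=\lambda^i_{i+1}$. We claim that every pair $S=\{x,y\}$ satisfies

$$\sum_{i=1}^{n-1}\frac{D_S(\gamma,\lambda^i)}{d_i}\le\frac{\pi^2}8.\tag{8}$$

Dividing (2) for $\lambda^i$ by $d_i$ and summing over $i$ then gives $\frac{\pi^2}8\mathbb EN\ge\Lambda\beta(\delta)$, as required.

**Step 3: proof of (8).** Let $x<y$, and put

$$J=\{x,\dots,y-1\},\qquad G=\sum_{j\in J}g_j,\qquad P=\prod_{j\in J}s_j,\qquad u_i=v(x-i)-v(y-i).$$

Suppose $i\notin J$. Then $u_i<0$, so $\lambda^i$ increases the pair's score difference by $g_is_i|u_i|$. By (4), (3) and (5),

$$D_S(\gamma,\lambda^i)\le\frac{g_i^2s_i^2u_i^2}{8}\,s(G)\le d_iPu_i^2.\tag{9}$$

Suppose $i\in J$. Then $0<u_i\le1$, and the score difference decreases by $g_iz_i$, where $z_i=s_iu_i+1-s_i\in(0,1]$. For $t\in[0,1]$ we have $G-tg_iz_i\ge(G-g_i)+g_i(1-t)$. Monotonicity and (3) give

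$$s(G-tg_iz_i)\le s\big(g_i(1-t)\big)\prod_{j\in J\setminus\{i\}}s_j.$$

Convexity gives $z_i^2\le s_iu_i^2+1-s_i$. Comparing (4) with (5), we obtain

$$\frac{D_S(\gamma,\lambda^i)}{d_i}\le z_i^2\prod_{j\in J\setminus\{i\}}s_j\le Pu_i^2+(1-s_i)\prod_{j\in J\setminus\{i\}}s_j.\tag{10}$$

Consider independent events with probabilities $1-s_j$, for $j\in J$. The last terms in (10) sum to the probability that exactly one event occurs. None occurs with probability $P$, so this sum is at most $1-P$. By (7), (9) and (10), the left side of (8) is at most $P\pi^2/8+1-P\le\pi^2/8$. ∎

### A.4 Proof of Theorem 4

Fix $i$. By continuity there are $a,b>0$ with $a+b=g_i$ and $\phi(-a)=\phi(b)$. Let $X\in\{-a,b\}$ have the law for which $\mathbb Ee^X=1$. Hoeffding's lemma gives

$$\phi(-a)=\phi(b)=\mathbb E\phi(X)=-\mathbb EX=\log\mathbb Ee^{X-\mathbb EX}\le g_i^2/8.$$

Obtain $\lambda^i$ by lowering $\gamma_i$ by $a$ and raising $\gamma_{i+1}$ by $b$. This ties the two items. With $p_{x,S}=0$ for $x\notin S$, (6) gives

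$$\sum_i\frac8{g_i^2}D_S(\gamma,\lambda^i)\le\sum_i(p_{i,S}+p_{i+1,S})\le2.$$

Multiplying (2) by $8/g_i^2$ and summing yields $2\,\mathbb EN\ge8H\beta(\delta)$. ∎

### A.5 Proof of Theorem 5

**The instances.** Fix $\xi\in(0,1/2)$. Let $\tilde v$ equal $v$ on $\{1-R,\dots,R\}$ and zero elsewhere. For pairs, fix $R$ so large that $\|v-\tilde v\|_2\le\xi$. For lists, take $R=1$.

Call $A\subseteq\{R,\dots,n-R\}$ *sparse* if its elements are more than $2R$ apart. Put $K=\lfloor n/\log n\rfloor$. For sparse $A$ with $|A|\le K$, define

$$\gamma^A_x=-gx-(1+\xi)g\sum_{i\in A}\tilde v(x-i).$$

For $i\in A$, items $i$ and $i+1$ are reversed with gap $\xi g$, and their scores remain in $[-g(i+1),-gi]$. Every other score moves by at most $g/4$. Thus the ranking $\pi_A$ is the identity with these pairs transposed, and every other gap is at least $g/2$. At most $(2R+1)K$ gaps differ from $g$. Hence $\gamma^A\in\mathcal E(n,g,\rho)$ for large $n$.

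**Sharing the error probability.** For sparse $A$ of size $K-1$, let $I_A$ be the set of $i\notin A$ for which $A\cup\{i\}$ is sparse. Then $|I_A|\ge n-(4R+1)K=(1-o(1))n$. Let $e_{A,i}$ be the probability of returning $\pi_A$ on the instance $\gamma^{A\cup\{i\}}$.

For each sparse $B$ of size $K$, the rankings $\pi_{B\setminus\{i\}}$ are distinct and wrong for $\gamma^B$. So $\sum_{i\in B}e_{B\setminus\{i\},i}\le\delta$. The average of $e_{A,i}$ over all pairs $(A,i)$ is therefore at most $\delta/K$.

Fix an $A$ whose average over $I_A$ is at most $\delta/K$. Lemma 1, the bound $d(p,e)\ge p\log(1/e)-\log2$ and Jensen's inequality give

$$\mathbb E_{\gamma^A}[N]\cdot\max_S\sum_{i\in I_A}D_S(\gamma^A,\gamma^{A\cup\{i\}})\ge|I_A|\big[(1-\delta)\log(K/\delta)-\log2\big].$$

The right side is $(1-\delta-o(1))\,n\log(n/\delta)$.

**Information per comparison.** For pairs, (4), (7) and the triangle inequality in $\ell^2$ bound the maximum by

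$$\frac{(1+\xi)^2g^2}8\Big(\frac\pi{\sqrt8}+2\xi\Big)^2.$$

For lists, each item moves in at most two alternatives, each time by $(1+\xi)g/2$. Since $\phi(t)\sim t^2/2$ as $t\to0$, (6) bounds the maximum by $(1+o(1))(1+\xi)^2g^2/4$. As $\xi$ is arbitrary, the constants are $64/\pi^2$ and $4$. ∎

### A.6 Proof of Lemma 6

In the interval design, $m-1$ translates contain both $0$ and $1$, and all of them lie in $W$. When $u_0-u_1=1$, each has variance at least $1/(2m)$. Thus $q\ge(m-1)/(4m)$.

In the inverse-square design,
$$8Q(u)=\sum_{x<y\in W}w_{y-x}(u_x-u_y)^2.$$
The minimum $8q$ is nondecreasing in $R$. It is at most $2$, as the indicator of $\{0\}$ shows. Let $E$ be its limit.

Take minimizers with $u_0=1$ and $u_1=0$. Their increments are uniformly bounded because $w_1>0$. A subsequence therefore converges pointwise to some $u:\mathbb Z\to\mathbb R$, and Fatou's lemma gives
$$\sum_{k\ge1}w_k\sum_x(u_x-u_{x+k})^2\le E.$$

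In particular, $a_x=u_x-u_{x+1}$ is square-summable, and $a_0=1$. Let $\hat a$ be its Fourier transform, and let $\langle\cdot\rangle$ denote the average over $\theta\in[-\pi,\pi]$. The Fourier series of $|\sin(\theta/2)|$ gives

$$\sum_{k\ge1}w_k(1-\cos k\theta)=\frac\pi2|\sin(\theta/2)|.$$

Since $u_x-u_{x+k}=a_x+\dots+a_{x+k-1}$, Parseval's identity gives

$$E\ge\Big\langle|\hat a|^2\sum_kw_k\frac{1-\cos k\theta}{1-\cos\theta}\Big\rangle=\Big\langle\frac{\pi|\hat a|^2}{4|\sin(\theta/2)|}\Big\rangle.$$

By Cauchy–Schwarz,
$$1=|\langle\hat a\rangle|^2\le E\,\Big\langle\frac4\pi|\sin(\theta/2)|\Big\rangle=\frac{8E}{\pi^2}.$$
Hence $\lim q=E/8\ge\pi^2/64$. ∎

### A.7 Proof of Lemma 7

By Hoeffding's inequality, stage $j$ returns the wrong item with probability at most $(\delta_02^{-j})^2$. These bounds sum to at most $\delta_0$.

Once $|p_{x,y}-1/2|\ge2^{1-j}\Delta_0$, the same bound applies to the probability that stage $j$ does not stop. This proves termination. On $\mathcal E(n,g,\rho)$ the condition holds from $j=1$, so stage $j$ is reached with probability at most $\prod_{r<j}4^{-r}$. The expected cost is $O(\Delta_0^{-2}\log(1/\delta_0))=O(\rho^{-2}g^{-2}L)$. ∎

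### A.8 Proof of Lemma 8

**Cost.** Step 1 makes $O(n\ell^{-3})$ calls to SC in expectation. Step 2 costs $O(n\ell(1+(\ell\rho g)^{-2}))$. Step 3 costs $O(n\rho^{-2}g^{-2}\log^2\ell)$. Under (R), each step therefore costs $o(ng^{-2}L)$.

**Defect.** The pivots are wrongly sorted with probability $O(\ell/n)$. Some true bucket has more than $\ell^6/2$ items with probability at most $ne^{-\ell^2/2}$. These two events contribute $O(\ell)$ to the expected defect.

An item has a pivot within $\ell$ ranks with probability at most $2\ell^{-3}$. Otherwise its score differs from every pivot's score by at least $\ell\rho g$. If the pivots are sorted, ATI then misplaces it with probability at most $1/n$. So the expected number of misplaced items is $O(n\ell^{-3})$.

Outside the two events above, more than half of the items in any bucket larger than $\ell^6$ are misplaced. Such buckets thus hold $O(n\ell^{-3})$ items in expectation.

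Each remaining bucket uses at most $\ell^{12}$ majorities, each wrong with probability at most $\ell^{-16}$. The wrongly sorted ones hold at most $n\ell^{-4}$ items in expectation. Deleting the misplaced items, the large buckets and the wrongly sorted buckets leaves a sorted order. ∎

### A.9 Proof of Lemma 9

Condition on the input order.

**Wrong certificates.** If $a_{i+1}\succ a_i$, the true scores are feasible in the supremum. Certification then requires the likelihood ratio of $\lambda^*$ to the true scores to be at least $e^L$. This ratio has mean one, so the probability is at most $\delta/(2n)$. A union bound proves the first claim.

**Regular positions.** Call $i\in\{R,\dots,n-R\}$ *regular* if the items in positions $i+W$ are consecutive in the true ranking, are correctly ordered, and have all gaps between them in $[(1-\rho)g,(1+\rho)g]$.

The input arises from the true ranking by deleting and reinserting $b$ items. So at most $3b$ of its consecutive pairs fail to consist of an item followed by its true successor. Hence all but $O(b+\rho^3n)$ positions are regular. It remains to show that a regular position is certified with probability $1-O(1/L)$.

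Fix a regular $i$, and index its window by $W$. Put
$$F(u)=\mathcal L_i(\lambda^*)-\mathcal L_i(\lambda^*+gu).$$
This function is convex, vanishes at zero, and is unchanged by adding a constant to $u$. Let $Y_x$ be the number of wins of position $x$ in the window's comparisons, minus its expectation under $\lambda^*$. The MNL likelihood gives the identity

$$F(u)=\sum_{S\subseteq W}\lceil w_SM\rceil\,D_S(\lambda^*,\lambda^*+gu)-g\sum_xY_xu_x.\tag{11}$$

The set $\Sigma=\{u:\sum_xu_x=0,\ Q(u)=q\}$ is compact. The entries of $\lambda^*$ are $O(g)$. Uniformly on $\Sigma$, Taylor expansion therefore gives
$$D_S(\lambda^*,\lambda^*+gu)=\tfrac12g^2\big(\operatorname{Var}_S(u)+O(g)\big).$$
So the first sum in (11) equals $(1+\varepsilon+o(1))L$ on $\Sigma$.

Up to a common shift, the true scores in the window equal $\lambda^*+O(\rho g)$. Thus
$$|\mathbb E[gY_x]|=O(M\rho g^2)=o(L),\qquad \operatorname{Var}(gY_x)=O(Mg^2)=O(L).$$
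By Chebyshev's inequality for the $2R$ coordinates, with probability $1-O(1/L)$ the last term in (11) has absolute value at most $\varepsilon L/2$ throughout $\Sigma$. On that event, $F\ge L$ on $\Sigma$ for large $n$.

Finally, $\lambda=\lambda^*+gu$ satisfies $\lambda_0\le\lambda_1$ exactly when $u_1-u_0\ge1$. This implies $Q(u)\ge q$. After subtracting its mean, $u=tu'$ with $u'\in\Sigma$ and $t\ge1$. Convexity gives $F(u)\ge tF(u')\ge L$, so the pair is certified. ∎

### A.10 Proof of Theorem 10

**Correctness.** Every step stops almost surely. Steps 2 and 3 call SC at most $n^2$ times. By Lemmas 7 and 9, all these answers and all certificates are correct with probability at least $1-\delta$. On that event the stack is always sorted, and the insertions produce the true ranking. This does not depend on the output of RR or on the hints.

**Cost.** Certify uses at most $nM+O(n)$ comparisons, and RR uses $o(ng^{-2}L)$ in expectation.

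Let $b$ be the defect of the rough order, $U$ the number of uncertified consecutive pairs, and $V$ the number of pops. The pairs set aside are disjoint. Each either results from an error of SC or is truly inverted, and every truly inverted pair meets a fixed deletion set of size $b$. Hence $\mathbb EV\le\mathbb Eb+1=O(n\ell^{-3})$.

During the scan, the top of the stack is the preceding item unless the preceding step was a pop. So the scan makes at most $U+V$ calls to SC. The insertions make $O(V\ell)$ calls. By Lemmas 8 and 9, the expected number of these calls is

$$O(n\ell^{-2}+\rho^3n+n/L)=o(\rho^2n).$$

Each call has conditional expected cost $O(\rho^{-2}g^{-2}L)$, so together they cost $o(ng^{-2}L)$. Since $L=(1+o(1))\log(n/\delta)$, the theorem follows. ∎

### A.11 Proof of Corollary 11

(a) Theorem 5 gives the lower bound. By Lemma 6, a suitable design and $\varepsilon$ make $(1+\varepsilon)/q$ at most $c$ plus any prescribed positive constant.

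To gain the factor $1-\delta$, return an arbitrary order at once with probability $\delta(1-1/\log n)$. Otherwise run CRR with error parameter $\delta/\log n$. This algorithm is $\delta$-correct on all MNL instances, and Theorem 10 gives the upper bound.

(b) Take evenly spaced scores under (R), with $\log(1/\delta)/\log n\to\infty$. Then $H\sim ng^{-2}$, $\Lambda\sim8ng^{-2}$ by (1), and $\beta(\delta)\sim\log(n/\delta)$. The algorithms from (a) attain the bounds of Theorems 3 and 4 up to a factor $1+o(1)$.

(c) Proposition 2 gives $T_{\rm gen}\sim\Lambda\beta(\delta)$ as $\delta\to0$. Theorem 3 then bounds the first limit superior by $\pi^2/8$. Theorem 4 and (1) bound the second by
$$\frac{\Lambda}{4H}\le2+\frac{n-1}{2H}\le2+\frac12\max_ig_i^2.$$

The error term in (a) is uniform in $\delta$. On evenly spaced instances we may therefore let $\delta\to0$ first, and then let $n\to\infty$ and $g\to0$. The two limits superior approach $8/c_{\rm pair}=\pi^2/8$ and $8/c_{\rm list}=2$. ∎
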